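\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setenumerate{label=(\roman*),itemsep=3pt,topsep=3pt}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rs}{\mathrm{sp}}
\newcommand{\rt}{\mathrm{te}}
\newcommand{\rb}{\mathrm{box}}
\newcommand{\op}{\mathrm{op}}
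\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A plane-wave proof of the central limit theorems\\ for the discretely observed stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tiepner, Trabs and Ziebell proved central limit theorems for the spatial, temporal and space-time second-order variations of the stochastic wave equation with Riesz noise. A short, self-contained proof of all of them is given. The leading covariances are averages, over a random direction, of translates of a single function, the fourth difference of $|w|^{2-\beta}$. The mean value theorem and one negative moment of the direction then take the place of all estimates of oscillatory integrals, and one argument covers both space-time regimes. The proof also weakens the sampling conditions and shows that the asymptotic variances of the wave speed estimators do not depend on the dimension.

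\smallskip

\noindent\textit{Keywords:} Stochastic wave equation, Second-order variations, Central limit theorem, Plane waves, Gaussian quadratic forms
\end{abstract}

\section{Introduction}
This paper concerns the quadratic variations of the solution to
\begin{equation}
\label{eq:SPDE}
\begin{cases}
\partial_{tt}^{2}u(t,x)=\vartheta \Delta u(t,x) + \dot{W}_{\beta}(t,x), \quad t \geq 0, \quad x \in \R^{d},\\
u(0,\cdot)=\partial_{t}u(0,\cdot)\equiv0,
\end{cases}
\end{equation}
where $\vartheta>0$ and $\dot W_\beta$ is a Gaussian noise, white in time, with spatial covariance proportional to $|x-y|^{-\beta}$ for some $\beta\in(0,2\wedge d)$. Space-time white noise, $\beta=d=1$, is included throughout.

Inference from discrete observations of the one-dimensional wave equation was studied by Markussen \cite{Markussen} and by Assaad, Gamain and Tudor \cite{AGT}. Box increments were used by Shevchenko \cite{Shevchenko} for fractional-white noise and by Hildebrandt and Trabs \cite{HT} for parabolic equations. Tiepner, Trabs and Ziebell \cite{TTZ} treated \eqref{eq:SPDE} in every dimension. They take $n$ second-order increments in space, $m$ in time, or $nm$ in both variables, and prove that the rescaled sums of squares are asymptotically normal with rates $\sqrt n$, $\sqrt m$ and $\sqrt{nm}$; see Theorems 3.9, 4.8 and 5.7 and Corollary 3.11 there. The space-time result, Theorem 5.7, is the main and hardest one. We know of no other proof of it.

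Theorems \ref{thm:sp}, \ref{thm:te} and \ref{thm:box} below contain these results, with the same constants. Three changes of method shorten the proof.
\begin{enumerate}
\item The analytic core of \cite{TTZ} consists of oscillatory integrals. They are estimated separately for each sampling regime, using periodisation, Plancherel's theorem, the Funk--Hecke formula, a splitting at the singularity and integrability of derivatives (Lemmas 6.7 and 6.8 and Section 6.6 there). We integrate out the radial frequency first. This can be done exactly and leaves nothing that oscillates (Proposition~\ref{prop:plane} and Lemma~\ref{lem:key}).
\item In \cite{TTZ} the time increments of the covariance function are computed exactly, which takes five lemmas on increments and produces three families of remainders (Section 6.5 and Lemma 6.4 there). We take increments of the Green's function before integrating in time, and only one crude bound is needed (Lemma~\ref{lem:time}).
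\item In \cite{TTZ} each variance is computed through Fej\'er-type kernels, and normality needs a further estimate of row sums (Lemmas 6.3, 6.6 and 6.9 there). Here one comparison in the Frobenius norm gives both (Lemma~\ref{lem:clt}).
\end{enumerate}
The bias bounds improve at no cost. For the spatial mesh $\lambda$, the condition $n\lambda^4\to0$ of \cite{TTZ} becomes $n\lambda^{4+2\beta}\to0$, and the space-time condition is relaxed in the same way.

The statistics, the limits and the leading terms of the covariances are due to \cite{TTZ}, as is the idea of expanding one factor $\sin^4$ into cosines. The other tools are classical. Plane-wave decompositions are the subject of John \cite{John}. For random fields they form the turning bands method of Matheron \cite{Matheron}; see Molchanov and Ralchenko \cite{MR} for fractional Brownian fields. Bounding covariances of higher-order increments by derivatives is standard since Istas and Lang \cite{IL}. The negative moment is computed as in Kaufman's proof \cite{Kaufman} of Marstrand's projection theorem. Lemma~\ref{lem:clt} is a perturbative form of the eigenvalue criterion found in Viitasaari \cite{Viitasaari} and in \cite[Proposition 3.1]{HT}, and it is close in spirit to the $L^2$-approximation of spectral densities by Bierm\'e, Bonami and Le\'on \cite{BBL}. No result of \cite{TTZ} is used.

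Section~\ref{sec:model} describes the model and its plane-wave representation. Sections \ref{sec:sp}, \ref{sec:te} and \ref{sec:box} state the results for the three observation schemes, and Section~\ref{sec:proofs} contains the proofs.

\paragraph*{Notation}
Constants in $\lesssim$ and $\bigO$ depend only on $d,\beta,\vartheta$ and, for the spatial variation, on the fixed time $t$. We write $r_+=\max(r,0)$, $\V$ for the variance, and $\mathsf D_k h(k)=h(k+1)-2h(k)+h(k-1)$ for the second difference in the index $k$. For sequences on $\Z$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell^1$- and $\ell^2$-norms. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ are the spectral and Frobenius norms; both are multiplicative under the Kronecker product $\otimes$. A unit vector $\rho\in\R^d$ is fixed, $\lambda>0$ and $\delta>0$ are the spatial and temporal meshes, and $\tau\coloneqq\sqrt\vartheta\,\delta$.

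\section{The SPDE model}
\label{sec:model}
As in the formulas of \cite{TTZ}, the noise is normalised to have spectral measure $(2\pi)^{-d}|\omega|^{\beta-d}\dd\omega$. Any other normalisation multiplies $u$ by a constant. The solution is the Wiener integral of the Green's function, whose Fourier transform at time $t$ is $\sin(\sqrt\vartheta t|\omega|)/(\sqrt\vartheta|\omega|)$. By the isometry defining this integral \cite{Dalang}, $u$ is the centred Gaussian field with
\begin{equation}
\label{eq:cov}
\E[u(t,x)u(s,y)]=\frac1\vartheta\int_{\R^d}\cos((x-y)\cdot\omega)\int_0^\infty\sin\big(\sqrt\vartheta(t-r)_+|\omega|\big)\sin\big(\sqrt\vartheta(s-r)_+|\omega|\big)\,\dd r\,\mu(\dd\omega),
\end{equation}
where $\mu(\dd\omega)\coloneqq(2\pi)^{-d}|\omega|^{\beta-d-2}\dd\omega$. Nothing else about \eqref{eq:SPDE} is needed. The measure $\mu$ is rotation invariant and satisfies
\begin{equation}
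\label{eq:mu}
\int(1\wedge|\omega|^2)\,\dd\mu<\infty,\qquad \int h(\eta\omega)\,\dd\mu=\eta^{2-\beta}\int h(\omega)\,\dd\mu,\quad\eta>0.
\end{equation}

Let $(c_{-2},\dots,c_2)\coloneqq\frac1{16}(1,-4,6,-4,1)$ and $c_z\coloneqq0$ for all other $z\in\Z$. Then $\sum_zc_z=0$, $\|c\|_1=1$, $\|c\|_2^2=35/128$, and $\sum_zc_ze^{\mathrm iz\xi}=\sin^4(\xi/2)$. Hence, for $w,\xi\in\R$,
\begin{equation}
\label{eq:phi}
\varphi_w(\xi)\coloneqq\sin^4(\xi/2)\cos(w\xi)=\sum_zc_z\cos((w+z)\xi),\qquad \mathsf D_k\mathsf D_l\cos((k-l)\xi)=16\varphi_{k-l}(\xi).
\end{equation}
If $h$ is of class $C^4$ on $[w-2\varepsilon,w+2\varepsilon]$, the mean value theorem for finite differences gives a point $\zeta$ of this interval with
\begin{equation}
\label{eq:mvt}
\sum_zc_zh(w+z\varepsilon)=\tfrac1{16}\varepsilon^4h^{(4)}(\zeta).
\end{equation}

The covariances of increments will be expressed through the functions
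\begin{equation*}
F_\rs(q,y)\coloneqq\int\varphi_q(\rho\cdot\omega)\cos(y|\omega|)\,\dd\mu,\qquad
F_\rt(q,y)\coloneqq\int\varphi_q(|\omega|)\cos(y\,\rho\cdot\omega)\,\dd\mu,
\end{equation*}
which are even in $q\in\Z$ and in $y\in\R$. Put $f_\rs\coloneqq F_\rs(\cdot,0)$ and $f_\rt\coloneqq F_\rt(\cdot,0)$, and note that $f_\rs(0),f_\rt(0)>0$.

Let $\Theta$ be uniformly distributed on the unit sphere of $\R^d$ and let $S\coloneqq\rho\cdot\Theta$. For $d=1$, $S$ is a random sign. For $d\ge2$, it has a density proportional to $(1-s^2)^{(d-3)/2}$ on $(-1,1)$.

\begin{proposition}
\label{prop:plane}
Let $K\coloneqq\int(1-\cos|\omega|)\,\dd\mu$ and $\psi(w)\coloneqq-K\sum_zc_z|w+z|^{2-\beta}$. Then $|\psi(w)|\lesssim(1+|w|)^{-2-\beta}$ and
\begin{equation}
\label{eq:plane}
F_\rs(q,y)=\E\big[|S|^{2-\beta}\psi(q+y/S)\big],\qquad F_\rt(q,y)=\E\big[\psi(q+yS)\big].
\end{equation}
\end{proposition}

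Thus both functions are averages of randomly shifted copies of one summable profile. For large $y$ and $d\geq2$, two independent copies rarely overlap, so the average is small in $\ell^2$. This is part (iii) of the next lemma.

\begin{lemma}
\label{lem:key}
For $F\in\{F_\rs,F_\rt\}$ and $Q\in\mathbb N$, the following bounds hold.
\begin{enumerate}
\item $\sum_{q\in\Z}|F(q,y)|\lesssim1$ for all $y\in\R$.
\item $|F(0,y)|\lesssim y^{-2-\beta}$ for $y\ge4$.
\item $\sum_{|q|<Q}F(q,y)^2\lesssim y^{-8/9}$ for $y>0$ if $d\ge2$, and for $y\ge2Q$ if $d=1$.
\end{enumerate}
\end{lemma}

For $d\ge2$, \cite[Lemma 6.7]{TTZ} gives (iii) with the better exponent $1$. The limit theorems do not need it.

\section{Spatial variation}
\label{sec:sp}
Fix $t>0$ and set
\begin{equation*}
\bI_{\rs,k}\coloneqq\mathsf D_k\,u(t,\lambda k\rho),\qquad\bV_\rs\coloneqq\sum_{k=1}^n\bI_{\rs,k}^2.
\end{equation*}

\begin{lemma}
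\label{lem:sp}
There is a sequence $e=e_\lambda$ with $\|e\|_2^2\lesssim\lambda$ and $|e(0)|\lesssim\lambda^{2+\beta}$ such that
\begin{equation*}
\Cov(\bI_{\rs,k},\bI_{\rs,l})=\frac{8t\lambda^{2-\beta}}{\vartheta}\big(f_\rs(k-l)-e(k-l)\big).
\end{equation*}
\end{lemma}

An approximation in $\ell^2$ is enough, by the following criterion. It serves for all three variations.

\begin{lemma}
\label{lem:clt}
Consider a sequence of vectors $X\sim\Nor(0,\Sigma)$ of dimension $N\to\infty$. Suppose that there are matrices $T$ with
\begin{equation*}
\|T\|_\op\lesssim1,\qquad N^{-1}\|T\|_\Fr^2\to v>0,\qquad N^{-1}\|\Sigma-T\|_\Fr^2\to0.
\end{equation*}
Then $N^{-1}\V(|X|^2)\to2v$ and $N^{-1/2}(|X|^2-\tr\Sigma)\xrightarrow{d}\Nor(0,2v)$.
\end{lemma}

The constants in the three theorems below are listed in Table~\ref{tab:constants}.

\begin{theorem}
\label{thm:sp}
If $n\to\infty$ and $\lambda\to0$, then
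\begin{equation*}
\sqrt n\,\frac{\lambda^{\beta-2}}{n}\big(\bV_\rs-\E[\bV_\rs]\big)\xrightarrow{d}\Nor\Big(0,\frac{t^2}{\vartheta^2}C_{\rs,\V}\Big),
\qquad
\frac{\lambda^{\beta-2}}{n}\E[\bV_\rs]=\frac t\vartheta C_{\rs,\E}+\bigO(\lambda^{2+\beta}).
\end{equation*}
In particular, if $n\lambda^{4+2\beta}\to0$, then $\sqrt n\big(n^{-1}\lambda^{\beta-2}\bV_\rs-tC_{\rs,\E}/\vartheta\big)$ has the same normal limit.
\end{theorem}

\section{Temporal variation}
\label{sec:te}
Fix $x\in\R^d$ and set
\begin{equation*}
\bI_{\rt,i}\coloneqq\mathsf D_i\,u(\delta i,x),\qquad\bV_\rt\coloneqq\sum_{i=1}^m\bI_{\rt,i}^2.
\end{equation*}
Taking these differences inside \eqref{eq:cov} and substituting $r\mapsto\delta r$ turns the inner integral into $\delta J_{ij}(\tau|\omega|)$, where
\begin{equation}
\label{eq:J}
J_{ij}(\xi)\coloneqq\int_0^\infty g_i(r)g_j(r)\,\dd r,\qquad g_i(r)\coloneqq\mathsf D_i\sin((i-r)_+\xi).
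\end{equation}
Outside an interval of length two, $g_i$ is either a pure sine or zero. This gives the following expansion.

\begin{lemma}
\label{lem:time}
Uniformly in $i,j\ge1$ and $\xi>0$,
\begin{equation*}
J_{ij}(\xi)=8(i\wedge j)\varphi_{i-j}(\xi)+\bigO(1\wedge\xi^2).
\end{equation*}
\end{lemma}

\begin{theorem}
\label{thm:te}
For any choice of $\delta=\delta_m>0$, as $m\to\infty$,
\begin{equation*}
\sqrt m\Big(\frac{\delta^{\beta-3}}{m^2}\bV_\rt-\frac{C_{\rt,\E}}{\vartheta^{\beta/2}}\Big)\xrightarrow{d}\Nor\Big(0,\frac{C_{\rt,\V}}{\vartheta^\beta}\Big).
\end{equation*}
\end{theorem}

\section{Space-time variation}
\label{sec:box}
The box increments and their variation are
\begin{equation*}
\bI_{i,k}\coloneqq\mathsf D_i\mathsf D_k\,u(\delta i,\lambda k\rho),\qquad\bV_{\rs,\rt}\coloneqq\sum_{i=1}^m\sum_{k=1}^n\bI_{i,k}^2.
\end{equation*}
The ratio $\alpha\coloneqq\delta/\lambda$ is assumed to tend either to infinity or to zero. The following notation allows us to treat the two regimes together:
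\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
&\eta&a&(F,f)&(p,q)&(P,Q)\\\hline
\alpha\to\infty&\lambda&\tau/\lambda=\sqrt\vartheta\alpha&(F_\rs,f_\rs)&(i-j,\,k-l)&(m,n)\\
\alpha\to0&\tau&\lambda/\tau=1/(\sqrt\vartheta\alpha)&(F_\rt,f_\rt)&(k-l,\,i-j)&(n,m)
\end{array}
\end{equation*}
In both cases $a\to\infty$, $\eta$ is eventually the finer of the meshes $\lambda$ and $\tau$, and $q$ is the lag in the corresponding variable. The lags satisfy $|p|<P$ and $|q|<Q$.

\begin{lemma}
\label{lem:box}
Uniformly in $i,j,k,l,\delta,\lambda$,
\begin{equation*}
\Cov(\bI_{i,k},\bI_{j,l})=\frac{128\,\delta\eta^{2-\beta}}{\vartheta}\Big((i\wedge j)\sum_{z\in\Z}c_{z-p}F(q,za)+\bigO(1)\Big).
\end{equation*}
\end{lemma}

The term $z=0$ is a Kronecker product and determines the limit. Lemma~\ref{lem:key} removes the other terms under the next assumption.

\begin{assumption}
\label{ass}
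We have $n,m\to\infty$, $n/m\to0$ and $nm/a^{4+2\beta}\to0$. If $d=1$, then also $a\ge2Q$.
\end{assumption}

\begin{remark}
In this notation, Assumptions 5.3 and 5.4 of \cite{TTZ} read $n/m\to0$, $nm/a^4\to0$, and $a\ge2Q$ if $d=1$. The limit there is also taken as $n,m\to\infty$, which is used in the proof of their Proposition 5.5. Assumption~\ref{ass} is therefore weaker.
\end{remark}

\begin{theorem}
\label{thm:box}
Under Assumption~\ref{ass},
\begin{equation*}
\begin{aligned}
\sqrt{nm}\Big(\frac{\delta^{-1}\lambda^{\beta-2}}{nm^2}\bV_{\rs,\rt}-\frac{C_{\rb,\rs,\E}}{\vartheta}\Big)&\xrightarrow{d}\Nor\Big(0,\frac{C_{\rb,\rs,\V}}{\vartheta^2}\Big),&&\alpha\to\infty,\\
\sqrt{nm}\Big(\frac{\delta^{\beta-3}}{nm^2}\bV_{\rs,\rt}-\frac{C_{\rb,\rt,\E}}{\vartheta^{\beta/2}}\Big)&\xrightarrow{d}\Nor\Big(0,\frac{C_{\rb,\rt,\V}}{\vartheta^\beta}\Big),&&\alpha\to0.
\end{aligned}
\end{equation*}
\end{theorem}

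The estimators $\hat\vartheta$ of \cite{TTZ} are obtained by equating a rescaled variation with its limit and solving for $\vartheta$.

\begin{corollary}
\label{cor}
Let $R_\beta\coloneqq\sum_{q\in\Z}\psi(q)^2/\psi(0)^2$, which depends on $\beta$ only, and let $N$ be the number of increments used. In the settings of Theorem~\ref{thm:sp} with $n\lambda^{4+2\beta}\to0$, of Theorem~\ref{thm:te}, and of the two cases of Theorem~\ref{thm:box},
\begin{equation*}
\sqrt N(\hat\vartheta-\vartheta)\xrightarrow{d}\Nor(0,\kappa R_\beta\vartheta^2)\quad\text{with}\quad\kappa=2,\quad\frac{32}{3\beta^2},\quad\frac{140}{27},\quad\frac{560}{27\beta^2},\quad\text{respectively.}
\end{equation*}
\end{corollary}

\section{Proofs and auxiliary results}
\label{sec:proofs}
Table~\ref{tab:constants} defines the constants. They agree with those in \cite[Table 1]{TTZ}, because in the notation used there $f_\rs(k)=(2\pi)^{-d}\mathcal F_c(g_\rs)(k\rho)$ and $f_\rt(j)=(2\pi)^{-d}\mathcal F_c^+(g_\rt)(j)$.

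\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Variation&Mean&Variance\\\hline
Space&$C_{\rs,\E}\coloneqq8f_\rs(0)$&$C_{\rs,\V}\coloneqq128\|f_\rs\|_2^2$\\
Time&$C_{\rt,\E}\coloneqq4f_\rt(0)$&$C_{\rt,\V}\coloneqq\frac{128}3\|f_\rt\|_2^2$\\
Space-time, $\alpha\to\infty$&$C_{\rb,\rs,\E}\coloneqq24f_\rs(0)$&$C_{\rb,\rs,\V}\coloneqq\frac{2^8\cdot35}3\|f_\rs\|_2^2$\\
Space-time, $\alpha\to0$&$C_{\rb,\rt,\E}\coloneqq24f_\rt(0)$&$C_{\rb,\rt,\V}\coloneqq\frac{2^8\cdot35}3\|f_\rt\|_2^2$
\end{tabular}
\caption{The limiting constants. By \eqref{eq:plane}, $f_\rt(q)=\psi(q)$ and $f_\rs(q)=\E[|S|^{2-\beta}]\,\psi(q)$.}
\label{tab:constants}
\end{table}

The matrices $T$ for Lemma~\ref{lem:clt} will be built from
\begin{equation*}
A_m(h)\coloneqq\Big(\frac{i\wedge j}{m}\,h(i-j)\Big)_{i,j=1}^m,\qquad B_n(h)\coloneqq\big(h(k-l)\big)_{k,l=1}^n,
\end{equation*}
where $h\in\ell^1(\Z)$ is even. Both are symmetric with absolute row sums at most $\|h\|_1$, so their spectral norms are at most $\|h\|_1$. Summing along diagonals gives the weights found in \cite{TTZ}, and by dominated convergence
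\begin{equation}
\label{eq:AB}
\frac{\|A_m(h)\|_\Fr^2}m=\sum_{|q|<m}\frac{h(q)^2}{m^3}\sum_{i=1}^{m-|q|}i^2\to\frac{\|h\|_2^2}3,\qquad
\frac{\|B_n(h)\|_\Fr^2}n=\sum_{|q|<n}\frac{n-|q|}n\,h(q)^2\to\|h\|_2^2.
\end{equation}

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
The function $\psi$ is continuous, and its decay follows from \eqref{eq:mvt} with $\varepsilon=1$ and $|w|\ge3$. By \eqref{eq:phi}, $\sum_zc_z=0$ and the scaling \eqref{eq:mu},
\begin{equation*}
\int\varphi_w(|\omega|)\,\dd\mu=-\sum_zc_z\int\big(1-\cos((w+z)|\omega|)\big)\,\dd\mu=\psi(w).
\end{equation*}
Since $\mu$ is rotation invariant, we may replace $\rho\cdot\omega$ by $S|\omega|$ in $F_\rs$ and $F_\rt$ and take the expectation. Rescaling by $|S|$ in the first case, we get
\begin{equation*}
F_\rs(q,y)=\E\Big[|S|^{2-\beta}\int\varphi_q(|\omega|)\cos(y|\omega|/S)\,\dd\mu\Big],\qquad
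F_\rt(q,y)=\E\Big[\int\varphi_q(|\omega|)\cos(yS|\omega|)\,\dd\mu\Big].
\end{equation*}
Now use $2\varphi_q(\xi)\cos(w\xi)=\varphi_{q+w}(\xi)+\varphi_{q-w}(\xi)$ and the symmetry of the law of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $Z=1/S$ if $F=F_\rs$ and $Z=S$ if $F=F_\rt$. Proposition~\ref{prop:plane} gives
\begin{equation}
\label{eq:basic}
|F(q,y)|\le\E|\psi(q+yZ)|,\qquad\sup_{w\in\R}\sum_{q\in\Z}|\psi(q+w)|<\infty.
\end{equation}
This proves (i).

(ii) For $F_\rs$ it suffices to note that $|yZ|\ge y$. For $F_\rt$, \eqref{eq:plane} reads
\begin{equation*}
F_\rt(0,y)=-Ky^{2-\beta}\sum_zc_zH(z/y),\qquad H(w)\coloneqq\E|S+w|^{2-\beta}.
\end{equation*}
The function $H$ is smooth on $(-\frac34,\frac34)$. Indeed, a smooth cut-off splits the law of $S$ into a part with a density in $C_c^\infty(\R)$, which is zero if $d=1$, and a part carried by $\{\frac34\le|s|\le1\}$. The first contributes a convolution with a test function, and the second does not meet the singularity $s=-w$. By \eqref{eq:mvt} with $\varepsilon=1/y\le\frac14$, the sum is therefore $\bigO(y^{-4})$.

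(iii) If $d=1$ and $|q|<Q\le y/2$, then $|q+yZ|\ge y/2$. Hence $|F(q,y)|\lesssim y^{-2-\beta}$, and the claim follows from (i).

Let $d\ge2$, and let $(\Theta',S',Z')$ be an independent copy of $(\Theta,S,Z)$. Since $|SS'|\le1$, we have $|Z-Z'|\ge|S-S'|$ for both choices of $Z$. So one of $q+yZ$ and $q+yZ'$ has modulus at least $y|S-S'|/2$. As $|\psi(w)|\lesssim|w|^{-8/9}$, it follows that
\begin{equation*}
|\psi(q+yZ)\,\psi(q+yZ')|\lesssim\big(y|S-S'|\big)^{-8/9}\big(|\psi(q+yZ)|+|\psi(q+yZ')|\big).
\end{equation*}
Summing over $q$, taking expectations and using \eqref{eq:basic}, we obtain
\begin{equation*}
\sum_{q\in\Z}F(q,y)^2\lesssim y^{-8/9}\,\E|S-S'|^{-8/9}.
\end{equation*}
It remains to see that this moment is finite. The density of $S$ is bounded near zero, so $M\coloneqq\E|S|^{-8/9}<\infty$. The law of $\Theta-\Theta'$ is rotation invariant, so its direction is uniform and independent of its length. Moreover, conditionally on $\Theta'$, any fixed unit vector $\nu\perp\Theta'$ satisfies $|\Theta-\Theta'|\ge|\nu\cdot\Theta|$, and $\nu\cdot\Theta$ has the law of $S$. Therefore
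\begin{equation*}
\E|\rho\cdot(\Theta-\Theta')|^{-8/9}=M\,\E|\Theta-\Theta'|^{-8/9}\le M^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Proofs for Section~\ref{sec:sp}}

\begin{proof}[Proof of Lemma~\ref{lem:sp}]
Put $L\coloneqq2t\sqrt\vartheta/\lambda$. For $s=t$, the inner integral in \eqref{eq:cov} equals
\begin{equation*}
\int_0^t\sin^2(\sqrt\vartheta r|\omega|)\,\dd r=\frac t2\Big(1-\frac1L\int_0^L\cos(y\lambda|\omega|)\,\dd y\Big).
\end{equation*}
By \eqref{eq:phi} and \eqref{eq:mu}, the covariance has the stated form with $e(q)\coloneqq L^{-1}\int_0^LF_\rs(q,y)\,\dd y$. Lemma~\ref{lem:key}(i) gives $\|e\|_1\lesssim1$. The function $\Psi(w)\coloneqq-\frac K{3-\beta}\sum_zc_z(w+z)|w+z|^{2-\beta}$ is an odd primitive of $\psi$, and $|\Psi(w)|\lesssim(1+|w|)^{-1-\beta}$ by \eqref{eq:mvt}. By \eqref{eq:plane},
\begin{equation*}
e(q)=L^{-1}\,\E\big[S|S|^{2-\beta}\big(\Psi(q+L/S)-\Psi(q)\big)\big].
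\end{equation*}
Thus $\sup_q|e(q)|\lesssim L^{-1}$, and so $\|e\|_2^2\lesssim L^{-1}$. Since $\Psi(0)=0$ and $|L/S|\ge L$, also $|e(0)|\lesssim L^{-2-\beta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $\sigma_1,\dots,\sigma_N\geq0$ be the eigenvalues of $N^{-1/2}\Sigma$. Then $N^{-1/2}(|X|^2-\tr\Sigma)$ has the law of $\sum_r\sigma_r(Y_r^2-1)$ with independent standard normal $Y_r$, and its variance is $2\sum_r\sigma_r^2$. By the triangle inequality,
\begin{equation*}
\sum_r\sigma_r^2=N^{-1}\|\Sigma\|_\Fr^2\to v,\qquad\max_r\sigma_r\le N^{-1/2}\big(\|T\|_\op+\|\Sigma-T\|_\Fr\big)\to0.
\end{equation*}
Hence $\sum_r\sigma_r^4\to0$, and Lyapunov's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Let $X$ be the vector of increments divided by $(8t\lambda^{2-\beta}/\vartheta)^{1/2}$, and let $T=B_n(f_\rs)$. By Lemma~\ref{lem:sp}, the covariance matrix $\Sigma$ of $X$ satisfies
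\begin{equation*}
n^{-1}\|\Sigma-T\|_\Fr^2\le\|e\|_2^2\to0,\qquad n^{-1}\tr\Sigma=f_\rs(0)+\bigO(\lambda^{2+\beta}).
\end{equation*}
By \eqref{eq:AB}, Lemma~\ref{lem:clt} applies with $v=\|f_\rs\|_2^2$. The claims follow, since $\lambda^{\beta-2}\bV_\rs=8t|X|^2/\vartheta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:te}}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Assume $i\le j$. The function $w\mapsto\sin(w_+\xi)$ is bounded by one and $\xi$-Lipschitz, so $|g_i|,|g_j|\le4(1\wedge\xi)$. As $g_i(r)=0$ for $r\ge i+1$, the range $r\ge i-1$ contributes $\bigO(1\wedge\xi^2)$ to $J_{ij}(\xi)$. For $r\le i-1$ we have $g_i(r)=-4\sin^2(\xi/2)\sin((i-r)\xi)$, and likewise for $g_j$. This range contributes
\begin{equation*}
8\sin^4(\xi/2)\int_0^{i-1}\big(\cos((i-j)\xi)-\cos((i+j-2r)\xi)\big)\,\dd r=8i\,\varphi_{i-j}(\xi)+\bigO\big((1+\xi^{-1})\sin^4(\xi/2)\big),
\end{equation*}
and the last term is again $\bigO(1\wedge\xi^2)$.
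\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:te}]
By \eqref{eq:mu} and Lemma~\ref{lem:time},
\begin{equation*}
\Cov(\bI_{\rt,i},\bI_{\rt,j})=\frac\delta\vartheta\int J_{ij}(\tau|\omega|)\,\dd\mu=\frac{8\delta^{3-\beta}}{\vartheta^{\beta/2}}\big((i\wedge j)f_\rt(i-j)+\bigO(1)\big).
\end{equation*}
Let $X$ be the vector of increments divided by $(8m\delta^{3-\beta}\vartheta^{-\beta/2})^{1/2}$, with covariance matrix $\Sigma$, and let $T=A_m(f_\rt)$. All entries of $\Sigma-T$ are $\bigO(1/m)$. Hence $\|\Sigma-T\|_\Fr\lesssim1$ and $m^{-1}\tr\Sigma=\frac12f_\rt(0)+\bigO(1/m)$. By \eqref{eq:AB}, Lemma~\ref{lem:clt} applies with $v=\frac13\|f_\rt\|_2^2$. The claim follows, since $\delta^{\beta-3}m^{-2}\bV_\rt=8\vartheta^{-\beta/2}|X|^2/m$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:box}}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
By \eqref{eq:cov}, \eqref{eq:phi} and \eqref{eq:J},
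\begin{equation*}
\Cov(\bI_{i,k},\bI_{j,l})=\frac{16\delta}\vartheta\int\varphi_{k-l}(\lambda\rho\cdot\omega)\,J_{ij}(\tau|\omega|)\,\dd\mu.
\end{equation*}
Insert Lemma~\ref{lem:time}. The error in the integrand is at most a constant times $(1\wedge|\lambda\omega|^2)(1\wedge|\tau\omega|^2)\le1\wedge|\eta\omega|^2$, so its integral is $\bigO(\eta^{2-\beta})$ by \eqref{eq:mu}. The main term is $8(i\wedge j)$ times
\begin{equation*}
\int\varphi_{k-l}(\lambda\rho\cdot\omega)\,\varphi_{i-j}(\tau|\omega|)\,\dd\mu=\eta^{2-\beta}\sum_zc_{z-p}F(q,za).
\end{equation*}
To obtain this identity, rescale by $\eta$ and expand the factor with index $p$ as $\varphi_p(a\xi)=\sum_zc_{z-p}\cos(za\xi)$. Here $\xi=|\omega|$ if $\alpha\to\infty$, and $\xi=\rho\cdot\omega$ if $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $X$ be the vector of the $N=nm$ box increments divided by $(128m\delta\eta^{2-\beta}/\vartheta)^{1/2}$. By Lemma~\ref{lem:box}, its covariance matrix has the entries
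\begin{equation}
\label{eq:Sigma}
\Sigma_{(i,k),(j,l)}=\frac{i\wedge j}m\big(c_pf(q)+e(p,q)\big)+\bigO(1/m),\qquad e(p,q)\coloneqq\sum_{z\ne0}c_{z-p}F(q,za).
\end{equation}
Let $T$ have the entries $\frac{i\wedge j}mc_pf(q)$. Thus $T=A_m(c)\otimes B_n(f)$ if $\alpha\to\infty$, and $T=A_m(f)\otimes B_n(c)$ if $\alpha\to0$. In both cases $\|T\|_\op\le\|f\|_1$, and \eqref{eq:AB} gives
\begin{equation*}
N^{-1}\|T\|_\Fr^2\to v\coloneqq\tfrac13\cdot\tfrac{35}{128}\,\|f\|_2^2.
\end{equation*}

Since $\|c\|_1=1$, the Cauchy--Schwarz inequality gives $e(p,q)^2\le\sum_{z\ne0}|c_{z-p}|F(q,za)^2$. By Lemma~\ref{lem:key}(iii), which applies for $d=1$ because $a\ge2Q$,
\begin{equation*}
\sum_{|p|<P}\sum_{|q|<Q}e(p,q)^2\le2\sum_{z=1}^{P+1}\sum_{|q|<Q}F(q,za)^2\lesssim\sum_{z=1}^{P+1}(za)^{-8/9}\lesssim\Big(\frac P{a^8}\Big)^{1/9}.
\end{equation*}
Each pair of lags $(p,q)$ occurs in at most $N$ of the $N^2$ entries \eqref{eq:Sigma}. As $P\le nm$ and $4+2\beta<8$, Assumption~\ref{ass} yields
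\begin{equation*}
N^{-1}\|\Sigma-T\|_\Fr^2\lesssim\Big(\frac{nm}{a^8}\Big)^{1/9}+\frac nm\to0.
\end{equation*}
So Lemma~\ref{lem:clt} applies. By Lemma~\ref{lem:key}(ii), $e(0,0)=\bigO(a^{-2-\beta})$. Using $c_0=\frac38$ and Assumption~\ref{ass} again, we find
\begin{equation*}
N^{-1}\tr\Sigma=\tfrac3{16}f(0)+\bigO(a^{-2-\beta}+m^{-1})=\tfrac3{16}f(0)+o(N^{-1/2}).
\end{equation*}
Consequently,
\begin{equation*}
\sqrt N\Big(\frac{128|X|^2}N-24f(0)\Big)\xrightarrow{d}\Nor(0,2\cdot128^2v)=\Nor\Big(0,\frac{2^8\cdot35}3\|f\|_2^2\Big).
\end{equation*}
The rescaled variation in the theorem is $128|X|^2/N$ multiplied by $\vartheta^{-1}$ if $\alpha\to\infty$, and by $\vartheta^{-\beta/2}$ if $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Each rescaled variation has limit $C_\E\vartheta^{-b}$ and asymptotic variance $C_\V\vartheta^{-2b}$, where $b\in\{1,\beta/2\}$ and $C_\E,C_\V$ are taken from the corresponding row of Table~\ref{tab:constants}. The delta method gives the asymptotic variance $\vartheta^2C_\V/(bC_\E)^2$ for $\hat\vartheta$. Since $f_\rs$ and $f_\rt$ are proportional to $\psi$ on $\Z$, this equals $\kappa R_\beta\vartheta^2$.
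\end{proof}

\end{document}
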